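# Saturation of Random Wavelet Features: Exact Approximation Exponents for Daubechies Atoms in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Daubechies wavelet with $M\ge2$ vanishing moments approximates smooth functions at the rate $D^{-M}$ from $D$ atoms on a grid. Random Wavelet Features (RWF) draw the scales and shifts at random instead. We determine what this costs in one dimension, for atoms shorter than the domain. Suppose the scales are log-uniform over at least an octave and the shifts have a bounded density. Then, with high probability and whatever the coefficients, a fixed nonzero target cannot be approximated faster than $D^{-(\sigma+1/2)-o(1)}$. Here $\sigma\sim0.2075M$ is the Sobolev exponent of the wavelet. The bound is uniform in the finest scale. Smooth targets attain it when the scale range is fixed and the shifts are uniform on a sufficiently large interval. Using a single scale is strictly better. With the error measured on the whole line, its exact saturation exponent $\alpha$ is given by a pressure equation, and $\sigma+1/2<\alpha<M$.

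## 1 Introduction

Random features replace a kernel method by a linear model in $D$ sampled functions (Rahimi and Recht, 2007). Kumar and Chakraborty (2026) adapt the idea to non-stationary data by sampling dilates and translates of a wavelet. Their guarantee is a uniform kernel error of order $D^{-1/2}$, up to a logarithm. They suggest log-uniform scales, uniform shifts and, among other families, Daubechies wavelets. Their appendix credits $M$ vanishing moments with a bias reduction of order $s^M$ at scale $s$.

This leaves a wide range of possibilities for the resulting regressor. Its prediction lies in the span of the sampled atoms, so its error is at least the distance from the target to that span, however much data is available. Plain Monte Carlo gives the rate $D^{-1/2}$ for this distance, while a grid of the same atoms gives $D^{-M}$. The grid succeeds because the rough parts of its atoms cancel exactly. We ask how much of this cancellation a least-squares fit can recover from random atoms.

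We answer this for Daubechies wavelets with $M\ge2$, in one dimension, with atoms shorter than the domain. There are three contributions.

1. **A lower bound for each target.** With log-uniform scales over at least an octave and a bounded shift density, every fixed nonzero target has error at least $D^{-(\sigma+1/2)-o(1)}$ with high probability. The coefficients are unrestricted, and the finest scale may depend on $D$ and on the target.
2. **A matching upper bound.** For a fixed scale range, with uniform shifts covering all atoms that meet the domain, smooth targets attain this exponent.
3. **A second exponent.** Randomizing only the shift gives a strictly larger exponent $\alpha$, which is still smaller than $M$. We prove the upper bound on the interval and on the line, and the matching lower bound on the line.

### 1.1 Related Work

**Limits of random features.** Bach (2017) proves upper bounds through leverage scores, and our upper bounds follow his method. His lower bound is a worst case over the unit ball of the kernel's Hilbert space. It holds for all nodes, so it cannot separate random nodes from a grid. Yehudai and Shamir (2019) and Hsu et al. (2021) find hard targets by counting dimensions. Defilippis, Loureiro and Misiakiewicz (2024) obtain saturating rates for ridge regression under a concentration assumption on the feature eigenfunctions, which we do not make. For smooth sigmoidal features, Fu and Wang (2026) show that random sampling keeps the full Sobolev rate up to logarithms.

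**Saturation.** The closest result we know is that of Mao and Xu (2025), for fixed $\mathrm{ReLU}^k$ features on the sphere. We share their starting point: high frequencies control the coefficients, and the coefficients cannot all be small. Their bound depends on the separation of the parameters and is sharp for antipodally quasi-uniform ones. Our parameters are independent and our atoms are rough on whole intervals. Separation alone cannot give our bounds, since equispaced shifts beat them.

**Fractal Fourier analysis and concentration.** Transfer operators for wavelet regularity go back to Eirola (1992) and Cohen and Daubechies (1996), among others. Lemma A.1 is an Erdős–Kahane argument for Fourier decay outside a sparse set, in the spirit of Kaufman (1984) and Tsujii (2015). Lemma A.4 is a Herbst argument based on Wu's (2000) inequality, with the intensity allowed to vary. See Bachmann and Peccati (2016) for that method.

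## 2 Preliminaries and Background

Atoms and targets are real. We write $e(x)=e^{2\pi ix}$ and $\hat F(\xi)=\int F(x)e(-x\xi)\,dx$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. "With high probability" means with probability tending to one as $D\to\infty$.

### 2.1 Random Wavelet Features

Put $F_{s,t}(x)=s^{-1/2}F((x-t)/s)$ and $\Omega=[0,1]$. For i.i.d. parameters $z_i=(s_i,t_i)$, let
$$W_D=\operatorname{span}\{\psi_{z_1},\dots,\psi_{z_D}\},\qquad E_D(f)=\operatorname{dist}_{L^2(\Omega)}(f,W_D).$$
We write $E_D^{\mathbb R}(f)$ for the distance in $L^2(\mathbb R)$. The posterior mean of an RWF Gaussian process belongs to $W_D$.

### 2.2 Daubechies Wavelets

Fix $M\ge2$ and put $S=2M-1$. The orthonormal scaling function $\phi$ and wavelet $\psi$ are supported on $[0,S]$ and satisfy
$$\phi=\sum_{k=0}^S\omega_k\phi(2\cdot-k),\qquad \psi=\sum_{k=0}^S(-1)^k\omega_{S-k}\phi(2\cdot-k),\qquad \omega_0\omega_S\ne0,$$
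where
$$\Big|\tfrac12\sum_k\omega_ke(k\xi)\Big|^2=\cos^{2M}(\pi\xi)\,Q(\xi),\qquad Q(\xi)=\sum_{k<M}\binom{M-1+k}{k}\sin^{2k}(\pi\xi).$$
Any real spectral factor is allowed. Thus symlets are included, and the class is closed under reflection, up to sign. Note that $Q(0)=1$ and $Q>1$ off the integers.

The orthogonal projection $P_n$ onto the closed span of the $\phi(2^n\cdot-k)$ satisfies $\|F-P_nF\|_2\le C2^{-nM}\|F\|_{H^M}$. The Sobolev exponent $\sigma=\sup\{r:\psi\in H^r\}$ satisfies $\sigma/M\to1-\frac12\log_23\approx0.2075$. See Daubechies (1992) for this background.

### 2.3 Probabilistic Tools

**Sampling** (Oliveira, 2010, Lemma 1 with deviation $1/2$). Let $L,L_1,\dots,L_D$ be i.i.d. linear functionals on a separable Hilbert space. Suppose $\|L\|^2\le D/(240\log D)$ almost surely and $\mathbb EL(v)^2\le\|v\|^2$ for all $v$. With probability at least $1-4/D$, every $v$ annihilated by $L_1,\dots,L_D$ satisfies
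$$\mathbb E_LL(v)^2\le\tfrac12\|v\|^2.\tag{2.1}$$

**Poisson entropy** (Wu, 2000, Corollary 2.3). Let $F$ be a bounded functional of a Poisson process with finite intensity $\mu$. Let $\nabla_zF$ be its change when the point $z$ is added, and put $\Psi(x)=xe^x-e^x+1$. Then
$$\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le\mathbb E\int e^F\Psi(\nabla_zF)\,d\mu(z).\tag{2.2}$$

**Random submatrices** (Tropp, 2008, the theorem on principal submatrices, applied to Hermitian and skew-Hermitian parts). Let $H$ be an $N\times N$ matrix, $N\ge3$. Suppose its entries have modulus at most $a$, and its rows and columns have Euclidean norm at most $b$. If $X$ contains each index independently with probability $\delta$, the principal submatrix $H_X$ satisfies
$$\mathbb E\|H_X\|\le C\big(a\log N+b\sqrt{\delta\log N}+\delta\|H\|\big).\tag{2.3}$$

## 3 Proposed Methodology

### 3.1 Construction of the Exponents

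The modulus $|\hat\psi|$ varies greatly within each octave. Random dilation averages this variation away, whereas random translation preserves it. Both situations are described by one function:
$$R_n(k)=\prod_{j=1}^nQ(k/2^j),\qquad Z_n(q)=\sum_{0\le k<2^n}R_n(k)^{q/2},\qquad T(q)=\lim_{n\to\infty}\frac{\log_2Z_n(q)}n.$$

**Definition 3.1 (Single-scale exponent).** Let $\alpha=1/q_*$, where $q_*\in(0,2)$ solves $T(q_*)=Mq_*$.

### 3.2 Sampling Strategies

Our main lower bound applies to the following class.

**Definition 3.2 (Multi-scale density).** Let $A\ge1$ and $0<\rho\le1/4$. A probability density $p(s,t)$ is *$(A,\rho)$-multi-scale* if, for some $0<s_{\min}<s_{\max}$,
$$p(s,t)\le\frac{A}{\ell s}\mathbf 1_{[s_{\min},s_{\max}]}(s),\qquad \ell:=\log\frac{s_{\max}}{s_{\min}}\ge\log2,\qquad Ss_{\max}\le1-2\rho.$$

The first condition holds for log-uniform scales with any shift density bounded by $A$.

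For exact rates we use two specific laws, both with $t$ uniform on $[-1,2]$ and independent of $s$.

- *Log-uniform sampling:* $s$ is log-uniform on a fixed interval with $2s_{\min}\le s_{\max}<1/S$.
- *Single-scale sampling:* $s<1/S$ is fixed.

### 3.3 Proof Strategy

At resolution $h$, two atoms can be strongly correlated only if both their scales and their shifts fall in sets of measure about $h$. We show that this estimate of $h^2$ survives when one atom is replaced by an arbitrary function. A Poisson argument then shows that every sampled atom meeting $[\rho,1-\rho]$ lies at distance at least $D^{-\sigma-o(1)}$ from the span of its predecessors. Exchangeability shows that fitting the target costs only a further factor $D^{-1/2}$.

With a single scale, strongly correlated atoms do occur. That case needs a separate analysis of clusters.

## 4 Theoretical Analysis

### 4.1 Ordering of the Exponents

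**Lemma 4.1.** The function $T$ is analytic and strictly convex, with $T(0)=1$ and $T(2)=2(M-\sigma)$. The root $q_*$ exists and is unique in $(0,2)$, and
$$\tfrac12<\sigma+\tfrac12<\alpha<M.$$

(Proof in Appendix A.1.)

### 4.2 Random Scales and Shifts

**Theorem 4.2 (Saturation).** Let the parameters have an $(A,\rho)$-multi-scale density, and let $\epsilon>0$. There are $c,C>0$, depending only on $\psi,A,\rho,\epsilon$, such that for all $D\ge1$ and $f\in L^2(\Omega)$,
$$\Pr\Big[E_D(f)\ge c\,D^{-\sigma-1/2-\epsilon}\,\|f\|_{L^2[\rho,1-\rho]}\Big]\ge1-CD^{-c}.$$

(Proof in Appendix A.5.)

The constants do not depend on the scale range. Within Definition 3.2, the density may therefore be tuned to $D$ and $f$ before the atoms are drawn.

**Theorem 4.3 (Matching upper bound).** Under log-uniform sampling, let $0<r\le\sigma+1/2$ and $D\ge2$. With probability at least $1-4/D$,
$$E_D(f)\le C\,(\log D/D)^r\,\|f\|_{H^r(\Omega)}\qquad\text{for all }f\in H^r(\Omega).$$
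Here $C$ depends on $\psi$, $r$ and the scale range.

(Proof in Appendix A.6.)

Taking $\rho$ small in Theorem 4.2, we conclude that under log-uniform sampling every nonzero $f\in H^{\sigma+1/2}(\Omega)$ satisfies
$$\frac{\log E_D(f)}{\log D}\to-\Big(\sigma+\frac12\Big)\quad\text{in probability}.$$

### 4.3 A Single Scale

**Theorem 4.4 (Exact exponent for random shifts).** Under single-scale sampling, let $\epsilon>0$.

(a) Every nonzero $f\in L^2(\mathbb R)$ has $E_D^{\mathbb R}(f)\ge D^{-\alpha-\epsilon}$ with high probability.

(b) Let $f=\int w(t)\psi_{s,t}\,dt$, with $w\in L^2$ compactly supported in $(-1,2)$. Then $E_D^{\mathbb R}(f)\le D^{-\alpha+\epsilon}$ with high probability.

(c) Every $f\in H^M(\Omega)$ is the restriction of a function as in (b). Hence $E_D(f)\le D^{-\alpha+\epsilon}$ with high probability.

(Proof in Appendices A.7 and A.8.)

For comparison, the classical order is available without changing the scale.

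**Proposition 4.5 (Equispaced shifts).** At a fixed scale $s<1/S$, at most $D$ equispaced shifts approximate each $f\in H^M(\Omega)$ to $O(D^{-M})$ in $L^2(\Omega)$. The same holds in $L^2(\mathbb R)$ for the targets of Theorem 4.4(b) with smooth $w$.

(Proof in Appendix A.7.)

### 4.4 Sample Complexity Analysis

To reach error $\varepsilon$ on a smooth nonzero target, log-uniform sampling needs $\varepsilon^{-1/(\sigma+1/2)+o(1)}$ features. A grid needs only $O(\varepsilon^{-1/M})$. The values of $\sigma$ in Eirola (1992) give the following exponents.

| Vanishing moments $M$ | 2 | 3 | 4 | 10 | $M\to\infty$ |
|---|---|---|---|---|---|
| Equispaced shifts | 2 | 3 | 4 | 10 | $M$ |
| Log-uniform RWF | 1.5 | 1.92 | 2.28 | 3.90 | $\sim0.2075M$ |

## 5 Conclusion

For Daubechies features with log-uniform scales, the smoothness of the wavelet determines the best approximation rate. The Monte Carlo exponent $1/2$ improves to $\sigma+1/2$ and no further. Fixing the scale recovers part of the gap to $M$, and placing the shifts on a grid recovers all of it.

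Our results are one-dimensional, and they determine rates only up to factors $D^{o(1)}$. They do not cover atoms longer than the domain, or hyperparameters fitted to the realized draws. The single-scale lower bound is proved on the line, and we leave its analogue on an interval open.

## Appendix A: Proofs

### A.1 Wavelet Preliminaries and Proof of Lemma 4.1

**Product structure.** Put $R(\xi)=\prod_{j\ge1}Q(2^{-j}\xi)\ge1$. The product formula for $\hat\phi$ gives
$$|\hat\psi(\xi)|^2\asymp|\xi|^{-2M}\sin^{4M}(\pi\xi/2)\,R(\xi).\tag{A.1}$$
The function $\log Q$ is periodic, Lipschitz and zero at the origin. Summing geometric series therefore gives $R(\xi)\asymp R_n(\lfloor\xi\rfloor)$ on $[0,2^n)$, and
$$R(\xi+\zeta)\le C(1+|\zeta|)^CR(\xi),\tag{A.2}$$
$$R_n(a+2^mb)\asymp R_m(a)R_{n-m}(b)\qquad(0\le a<2^m,\ 0\le b<2^{n-m}).\tag{A.3}$$
Hence $Z_{m+n}(q)\asymp Z_m(q)Z_n(q)$. It follows that $T(q)$ exists and $Z_n(q)\asymp2^{nT(q)}$.

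Define a probability density on $[0,2^n)$ by
$$\nu_{n,q}(\xi)=R_n(\lfloor\xi\rfloor)^{q/2}/Z_n(q).$$
If $\xi\sim\nu_{n,q}$ and $m\le n$, then (A.3) shows that $\xi\bmod2^m$ has density comparable to $\nu_{m,q}$. It also shows that fixing a bounded number of leading binary digits costs only a constant factor. Together with (A.1), this gives $\int_x^{2x}|\hat\psi|^2\asymp x^{T(2)-2M}$ for $x\ge1$. Thus $T(2)=2(M-\sigma)$ and
$$\int_x^{2x}|\hat\psi|^2\asymp x^{-2\sigma}\qquad(x\ge1).\tag{A.4}$$
Since $\psi\in L^2$, we have $\sigma>0$.

**Convexity.** In binary coding, $T(q)\log2$ is the pressure of the Hölder potential $\frac q2\log Q$ on the full shift on two symbols. The pressure of $q\varphi$ is analytic in $q$, and it is strictly convex unless $\varphi$ is cohomologous to a constant (Parry and Pollicott, 1990, Chapter 4). The exception does not occur here. Indeed, $\log Q$ has mean zero on the orbit $\{0\}$ and positive mean on $\{1/3,2/3\}$.

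The strictly convex function $T(q)-Mq$ equals $1$ at $q=0$ and $-2\sigma$ at $q=2$. It has one root $q_*$ in $(0,2)$ and is negative on $(q_*,2]$. It lies strictly below its chord, so $q_*<2/(2\sigma+1)$.

Finally, $Q\ge1$ makes $T$ nondecreasing, and hence strictly increasing. Therefore $Mq_*=T(q_*)>1$. ∎

### A.2 Fourier Decay Outside a Sparse Set

**Lemma A.1.** Let $0\le q\le2$, and let $n,K\ge1$ be integers. Then $|\hat\nu_{n,q}(\theta)|\le Ce^{-cK}$ unless $\theta\bmod1$ lies in one of at most $2(n+1)^{K^2}$ dyadic intervals of length $2^{-n-1}$.

*Proof.* Call $\theta$ exceptional if the first $n+1$ binary digits of $\theta\bmod1$ change value fewer than $K^2$ times. This accounts for the stated number of intervals. For any other $\theta$ there are positions $0\le i_1<\dots<i_K<n$, with gaps at least $K$, such that $2^{i_r}\theta\bmod1\in[1/4,3/4]$.

It suffices to bound $|\mathbb E\,e(k\theta)|$, where $k=\lfloor\xi\rfloor=\sum_ik_i2^i$ and $\xi\sim\nu_{n,q}$. Condition on all digits except $k_{i_1},\dots,k_{i_K}$.

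The term $\log Q(k/2^j)$ depends only on the digits with $i<j$. Changing digit $i$ changes it by at most $C2^{i-j}$. For each $r$, group the terms with $i_r<j\le i_{r+1}$, where $i_{K+1}=n$. Setting $k_{i_1},\dots,k_{i_{r-1}}$ to zero changes the sum of group $r$ by at most $C2^{-K}$. Hence
$$\log R_n(k)=\text{const}+\sum_{r=1}^KH_r(k_{i_r})+O(K2^{-K}),\qquad|H_r(1)-H_r(0)|\le C.$$

The conditional law is therefore within $CK2^{-K}$, in total variation, of a product law in which each digit takes each value with probability at least $c$. Under that law, $|\mathbb E\,e(k\theta)|$ is a product of $K$ factors, each at most $1-c$. ∎

### A.3 Roughness and Incoherence of the Atoms

Write $\Delta_\tau F=F(\cdot+\tau)-F$. For an interval $I$ and $h>0$, define a Hilbert seminorm by
$$\|F\|_{I,h}^2=\frac1h\int_0^h\int_{\{x:\ x,\,x+M\tau\in I\}}|\Delta_\tau^MF(x)|^2\,dx\,d\tau.$$
It increases with $I$ and satisfies
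$$\|F\|_{I,h}\le2^M\|F\|_{L^2(I)},\qquad\|F_{s,t}\|_{t+sI,sh}=\|F\|_{I,h},\qquad\|F\|^2_{I,h'}\le\frac h{h'}\|F\|^2_{I,h}\quad(h'\le h).\tag{A.5}$$
By Plancherel's theorem,
$$\|F\|_{\mathbb R,h}\asymp\|m_h\hat F\|_2,\qquad m_h(\xi)=\min(1,|h\xi|)^M.$$
Since $0<\sigma<M$, (A.4) gives $\|\psi\|_{\mathbb R,h}\asymp h^\sigma$ for $h\le1$.

**Lemma A.2 (Roughness at an endpoint).** For each $a>0$, we have $\|\psi\|_{[-a,a],h}\ge c_ah^\sigma$ for all sufficiently small $h$.

*Proof.* Choose $j\ge1$ with $(S+1)2^{-j}\le a$. The refinement equations give a finite expansion $\psi=\sum_{k\ge0}a_k\phi(2^j\cdot-k)$ with $a_0\ne0$. Invert $\sum_ka_kz^k$ modulo $z^{S+1}$. This gives constants $b_k$ with
$$\phi(2^jx)=\sum_{k=0}^Sb_k\psi(x-k2^{-j})\qquad\text{for }x\le(S+1)2^{-j}.$$
The left side is supported on $[0,S2^{-j}]$, and $\psi$ vanishes on the negative axis. For $Mh\le2^{-j}$ it follows that
$$\|\psi\|_{\mathbb R,h}\le C_a\|\phi(2^j\cdot)\|_{\mathbb R,h}\le C_a\|\psi\|_{(-\infty,a],h}=C_a\|\psi\|_{[-a,a],h}.\qquad∎$$

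**Lemma A.3 (Incoherence).** Let $h\le1/2$, and let $L$ be a linear functional on $L^2(\mathbb R)$ with $|L(F)|\le\|F\|_{\mathbb R,h}$. Then
$$\int_1^2\!\int_{\mathbb R}L(\psi_{s,t})^2\,dt\,ds\le Ch^{2\sigma+1}.\tag{A.6}$$
Moreover, for each $\eta>0$,
$$\big|\{(s,t)\in[1,2]\times[0,1]:|L(\psi_{s,t})|>\eta h^\sigma\}\big|\le C_\eta h^2\big(\log(2/h)\big)^{C_\eta}.\tag{A.7}$$

*Proof.* Write $L(F)=\int m_h\hat F\,\overline V$ with $\|V\|_2\le C$. By Plancherel's theorem in $t$ and (A.4), the left side of (A.6) is at most
$$C\int m_h^2(1+|\xi|)^{-2\sigma-1}|V|^2.$$
Since $2M>2\sigma+1$, this proves (A.6). We prove (A.7) in three steps.

**(i) Reduction to one band.** Split $\psi$ into the bands $2^{j-1}\le|\xi|<2^j$ for $j\ge1$, and $|\xi|<1$ for $j=0$. Band $j$ contributes at most $C\min(1,h2^j)^M2^{-j\sigma}$ to $|L(\psi_{s,t})|$. So the bands with $|j-\log_2(1/h)|>C_\eta$ contribute at most $\eta h^\sigma/2$ in total.

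Treat each remaining band, and each sign of $\xi$, separately. On the positive half of band $j$ we have $|\hat\psi|^2\le C2^{-2j\sigma}\nu$, where $\nu=\nu_{j,2}$. After changing $\eta$, it suffices to prove the following. If $|U|^2\le\nu$ and $\|V\|_2\le1$, then
$$B(s,t)=\int\sqrt s\,U(s\xi)e(-t\xi)\overline{V(\xi)}\,d\xi$$
exceeds $\eta$ in modulus on a subset of $[1,2]\times[0,1]$ of measure at most $Cj^C4^{-j}$. Constants may now depend on $\eta$.

We use a standard large-values argument. For unit vectors $x_a$, indexed by a bounded interval, and $\|v\|\le1$,
$$|\{a:|\langle x_a,v\rangle|>\eta\}|\le2\eta^{-2}\sup_a|\{a':|\langle x_a,x_{a'}\rangle|>\eta^2/2\}|.\tag{A.8}$$
Indeed, let $E$ be the set on the left. Integrating the $x_a$ over $E$ with aligned phases gives $\eta^2|E|^2\le\iint_{E\times E}|\langle x_a,x_{a'}\rangle|$. Splitting the integrand at $\eta^2/2$ proves (A.8).

**(ii) Few shifts at each scale.** Fix $s$. A change of variables gives $B(s,t)=\langle x_t,v\rangle$, where $x_t(\xi)=\sqrt{\nu(\xi)}\,e(-t\xi/s)$ and $\|v\|\le1$. We have $|\langle x_t,x_{t'}\rangle|=|\hat\nu((t-t')/s)|$. By Lemma A.1 and (A.8), the set of $t$ with $|B(s,t)|>\eta$ has measure at most $Cj^C2^{-j}$.

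**(iii) Few scales.** For every $t$ we have $|B(s,t)|\le\langle y_s,|V|\rangle$, where $y_s(\xi)=\sqrt{s\nu(s\xi)}$ is a unit vector. Let $\xi\sim\nu$ and $\lambda=s/s'$. Then $\langle y_s,y_{s'}\rangle$ is the integral of the geometric mean of the densities of $\xi$ and $\lambda\xi$. For $m\le j$, Cauchy–Schwarz on residue classes gives
$$\langle y_s,y_{s'}\rangle\le\sum_{a\bmod2^m}\sqrt{\Pr[\lfloor\xi\rfloor\equiv a]\,\Pr[\lfloor\lambda\xi\rfloor\equiv a]}.$$

The first probability is at most $C\nu_{m,2}(a)$. Suppose the second is at most $2^{1-m}$ for every $a$. Then the sum is at most $CZ_m(1)/\sqrt{Z_m(0)Z_m(2)}$, which tends to zero because $T$ is strictly convex. Fix $m$ so that it is below $\eta^2/2$. The finitely many $j<m$ are absorbed by the constant.

By the Erdős–Turán inequality, the supposition holds whenever $|\hat\nu(l\lambda/2^m)|\le\eta'$ for $1\le l\le l_0$. Here $l_0$ and $\eta'>0$ depend only on $m$. By Lemma A.1, this fails for a set of $\lambda\in[1/2,2]$ of measure at most $Cj^C2^{-j}$.

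Now (A.8) shows that the scales with $\sup_t|B(s,t)|>\eta$ have measure at most $Cj^C2^{-j}$. Multiplying by the bound in (ii) completes the proof. ∎

### A.4 A Sprinkling Inequality

The next lemma turns a bound on a mean at high intensity into a small failure probability at lower intensity.

**Lemma A.4.** Let $\mu$ be a probability measure and $\Pi_\lambda$ a Poisson process of intensity $\lambda\mu$. Let $V$ be a $[0,1]$-valued functional that does not increase when points are added. Let $0<\lambda_0<\lambda_1$ and $\delta>0$, and suppose $\mathbb EV(\Pi_{\lambda_1})\ge\kappa>0$. Put
$$\beta(\lambda)=\mathbb E\,\mu\{z:|\nabla_zV(\Pi_\lambda)|>\delta\}.$$
Then
$$\Pr[V(\Pi_{\lambda_0})=0]\le\Big(\frac{\lambda_0}{\lambda_1}\Big)^{\kappa/(2\delta)}+\frac2{\kappa\delta}\int_{\lambda_0}^{\lambda_1}\beta(\lambda)\,d\lambda.$$

*Proof.* Call the probability $p_0$, and assume $p_0>0$. Put $Y=1-V$ and $\Phi(k,\lambda)=\mathbb Ee^{kY(\Pi_\lambda)}$. Differentiating the Poisson series gives $\partial_\lambda\Phi=\mathbb E\int\nabla_ze^{kY}d\mu$.

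Since $\Psi(x)\le x(e^x-1)$, we have $e^{kY}\Psi(k\nabla_zY)\le k\,\nabla_zY\cdot\nabla_ze^{kY}$ for $k\ge0$. This is at most $k\delta\nabla_ze^{kY}$ when $\nabla_zY\le\delta$, and it is always at most $k^2e^k$. Hence (2.2) gives
$$k\,\partial_k\Phi-\Phi\log\Phi\le k\delta\lambda\,\partial_\lambda\Phi+k^2e^k\lambda\beta(\lambda).$$

Follow the curve $\lambda(k)=\lambda_1e^{-\delta k}$ for $0<k\le K:=\delta^{-1}\log(\lambda_1/\lambda_0)$. Along it, monotonicity gives $\Phi\ge p_0e^k$. Therefore
$$\frac d{dk}\,\frac{\log\Phi(k,\lambda(k))}k\le\frac{\lambda(k)\beta(\lambda(k))}{p_0}.$$
The quotient being differentiated has limit at most $1-\kappa$ as $k\to0$. At $k=K$ it is at least $1+K^{-1}\log p_0$. Integrating,
$$\kappa\le\frac{\log(1/p_0)}K+\frac1{\delta p_0}\int_{\lambda_0}^{\lambda_1}\beta.$$
One of the two terms is at least $\kappa/2$, and the claim follows. ∎

### A.5 Proof of Theorem 4.2

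**Outline.** (i) An atom is far, on average, from a Poisson span. (ii) A random atom is far from the span of $n$ others, except with probability $o(1/n)$. (iii) The last atoms drawn receive enough coefficient mass. (iv) Summing the error decrements gives the bound.

Put $\Omega_0=[\rho,1-\rho]$. Let $\mu$ be the probability measure with density $1/(2\ell s)$ on $[s_{\min},s_{\max}]\times[-1,1]$. Write $W(\Pi)$ for the span of the atoms indexed by $\Pi$, and $\operatorname{dist}_{I,h}$ for distance in $\|\cdot\|_{I,h}$. For $r\le s_{\max}$, let $\mathcal B_r=[r,2r]\times\Omega_0$.

**(i) The mean distance.** We claim that there are $c_1,c_2>0$ with the following property. For all small $h$, all $r$ and all $z=(s,t)\in\mathcal B_r$,
$$\mathbb E\operatorname{dist}_{\Omega,rh}\big(\psi_z,W(\Pi_{\lambda_1})\big)^2\ge c_1h^{2\sigma},\qquad\lambda_1=c_2/h.\tag{A.9}$$

For $(a,u)\in[1,2]\times[0,\rho/4]$, change coordinates by $x\mapsto u+a(x-t)/s$. This sends the atom $z$ to the atom $(a,u)$, and the step $rh$ to a step in $[h/2,2h]$. Since $s\le1$, the image of $\Omega$ contains $I=[-\rho/2,\rho/2]$.

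The image of $\lambda_1\mu$ is dominated by the measure
$$\frac{\lambda_1s}{2\ell}\,\frac{ds'\,dt'}{s'}\quad\text{on}\quad[s_{\min}/s,\,2s_{\max}/s]\times[-4/s,\,4/s].$$
This measure does not depend on $(a,u)$. Its mass is at most $8\lambda_1$, because $\ell\ge\log2$. Let $\Pi'$ be a Poisson process with this intensity. By (A.5), for every $(a,u)$ the left side of (A.9) is at least
$$\tfrac14\,\mathbb E\operatorname{dist}_{I,h/2}\big(\psi_{a,u},W(\Pi')\big)^2.$$

Choose an orthonormal basis $(w_i)$ of $W(\Pi')$ for this seminorm, modulo null vectors. The squared distance is
$$\|\psi_{a,u}\|_{I,h/2}^2-\sum_i\langle\psi_{a,u},w_i\rangle_{I,h/2}^2.$$
The first term is at least $ch^{2\sigma}$ by Lemma A.2. By (A.6), each summand has average at most $Ch^{2\sigma+1}$ over $(a,u)$. We obtain the lower bound $ch^{2\sigma}-C\lambda_1h^{2\sigma+1}$, which proves (A.9) for small $c_2$.

**(ii) Isolation.** Fix $0<\gamma<1$ and a large integer $n$. Put $h=n^{-1-\gamma}$ and $\lambda_0=4An$. On $\mathcal B_r$ we have $\|\psi_z\|_{\Omega,rh}^2\le C_1h^{2\sigma}$. Hence
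$$V_z(\Pi)=C_1^{-1}\Big(h^{-2\sigma}\operatorname{dist}_{\Omega,rh}(\psi_z,W(\Pi))^2-c_1/2\Big)_+$$
satisfies the hypotheses of Lemma A.4 with $\kappa=c_1/(2C_1)$. Take $\delta=\gamma\kappa/4$.

Adding one point to $\Pi$ lowers the squared distance by $\langle\psi_z,w\rangle_{\Omega,rh}^2$. Here $w$ is the new Gram–Schmidt vector, or zero, and **$w$ does not depend on $z$**. Apply (A.7) on each cell $[r,2r]\times[kr,(k+1)r]$, after translating and rescaling. The fraction of $z\in\mathcal B_r$ for which $V_z$ drops by more than $\delta$ is then at most $Ch^2\log^Cn$.

Average Lemma A.4 over uniform $z\in\mathcal B_r$. This gives
$$\Pr[V_z(\Pi_{\lambda_0})=0]\le Cn^{-2}+C\lambda_1h^2\log^Cn\le Cn^{-1-\gamma/2}.\tag{A.10}$$

We now return to the i.i.d. sample. At most $3\ell$ boxes $\mathcal B_r$ cover $[s_{\min},s_{\max}]\times\Omega_0$. On each of them, $p$ is at most $A/\ell$ times the uniform probability density.

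A sample of size at most $n$ from $p$ can be embedded in a Poisson process of intensity $2np$, except with probability $e^{-cn}$. Atoms with $|t|>1$ vanish on $\Omega$, and the remaining intensity is at most $\lambda_0\mu$.

Put $d_m=\operatorname{dist}_{L^2(\Omega)}(\psi_{z_m},W_{m-1})$. By (A.5) and (A.10), for $m\le n$,
$$\Pr[t_m\in\Omega_0,\ d_m<ch^\sigma]\le Cn^{-1-\gamma/2}.$$
The reflection $x\mapsto1-x$ preserves our hypotheses. So the same bound holds with the right endpoint $t_m+Ss_m$ in place of $t_m$.

Call an atom *inner* if $t$ or $t+Ss$ lies in $\Omega_0$. A union bound shows that, with probability at least $1-Cn^{-\gamma/2}$,
$$d_m\ge ch^\sigma\quad\text{for every inner }z_m\text{ with }m\le n.\tag{A.11}$$

**(iii) Coefficient mass.** Let $b=\frac12\|f\|_{L^2(\Omega_0)}$, which we may assume is positive. Take $n=\lceil D^{1+\gamma}\rceil$. Write the projection of $f$ onto $W_m$ as $\sum_{i\le m}a_{m,i}\psi_{z_i}$, using the coefficient vector of least norm. This choice commutes with permutations of the atoms.

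Atoms that are not inner vanish on $\Omega_0$, because $Ss_{\max}\le|\Omega_0|$. All atoms have norm at most one. Thus $E_m(f)\le b$ implies
$$\sum_{i\le m,\ z_i\text{ inner}}|a_{m,i}|\ge b.$$
Define $X_m=1$ if $E_m(f)>b$. Otherwise put $X_m=\min(1,|a_{m,m}|/b)\,\mathbf 1[z_m\text{ inner}]$.

Condition on the unordered set $\{z_1,\dots,z_m\}$ and on $z_{m+1},\dots,z_n$. This determines $X_{m+1},\dots,X_n$ and leaves $z_m$ uniform in the set. So the conditional mean of $X_m$ is at least $1/m$. Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(-\sum_{D<m\le n}X_m\Big)\le\prod_{D<m\le n}\Big(1-\frac1{2m}\Big)\le CD^{-\gamma/2}.$$
Hence $\sum_{D<m\le n}X_m\ge1$ with probability at least $1-CD^{-\gamma/2}$.

**(iv) Summing the decrements.** Assume this event and (A.11). If $E_D(f)>b$, there is nothing to prove. Otherwise $E_m(f)\le b$ for all $m\ge D$, so the inner $z_m$ with $D<m\le n$ satisfy $\sum|a_{m,m}|\ge b$.

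By Pythagoras, $E_{m-1}(f)^2-E_m(f)^2=a_{m,m}^2d_m^2$. Summing and applying Cauchy–Schwarz,
$$E_D(f)^2\ge c\,h^{2\sigma}b^2/n=c\,b^2\,n^{-1-2\sigma(1+\gamma)}.$$
Choose $\gamma$ small in terms of $\epsilon$. Small values of $D$ are covered by enlarging $C$. ∎

### A.6 Proof of Theorem 4.3

Extend $v\in L^2(\Omega)$ by zero. The shift range contains every atom that meets $\Omega$, so Plancherel's theorem gives
$$\mathbb E\langle v,\psi_z\rangle^2=\int\Sigma|\hat v|^2,\qquad\Sigma(\xi)=\tfrac13\mathbb E\big[s|\hat\psi(s\xi)|^2\big].$$
By (A.1) and (A.4), $\Sigma(\xi)\asymp\min(|\xi|^{2M},|\xi|^{-2\sigma-1})$.

For $0<\lambda\le1$, give $L^2(\Omega)$ the squared norm $\int(\Sigma+\lambda)|\hat v|^2$. The functional $\langle\cdot,\psi_z\rangle$ then has squared norm at most
$$\int\frac{s|\hat\psi(s\xi)|^2}{\Sigma(\xi)+\lambda}\,d\xi\le C+C\sum_{j\ge0}\frac{2^{-2j\sigma}}{2^{-j(2\sigma+1)}+\lambda}\le C\lambda^{-1/(2\sigma+1)}.$$
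We may assume $D$ is large. Apply (2.1) with $\lambda=C(\log D/D)^{2\sigma+1}$. Every $v\perp W_D$ then satisfies $\int(\Sigma+\lambda)|\hat v|^2\le2\lambda\|v\|_2^2$.

Extend $f$ boundedly to $F\in H^r(\mathbb R)$, supported in $[-1,2]$. Subtract smooth bumps outside $\Omega$ so that its first $M$ moments vanish. With $\theta=r/(\sigma+1/2)\le1$, Cauchy–Schwarz gives
$$\langle f,v\rangle^2\le2\|v\|_2^2\int\frac{\lambda|\hat F|^2}{\Sigma+\lambda}\le2\lambda^\theta\|v\|_2^2\int\frac{|\hat F|^2}{\Sigma^\theta}\le C\lambda^\theta\|v\|_2^2\|f\|_{H^r}^2.$$
Take the supremum over unit vectors $v\perp W_D$. ∎

### A.7 Proofs of Theorem 4.4(b), (c) and Proposition 4.5

Here and in Appendix A.8 we rescale so that $s=1$. The shifts are then uniform on a bounded interval $J$. The rescaled domain $\Omega'$ satisfies $\Omega'+[-S,0]\subset\operatorname{int}J$.

**Part (b).** Put $\Gamma(\xi)=(1+|\xi|)^{-2M}R(\xi)$, so that $|\hat\psi|^2\le C\Gamma$. For $q_*<q\le2$ we have $T(q)<Mq$, and hence $\int\Gamma^{q/2}<\infty$.

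Consider the functions $g$ supported in $J$, with squared norm $|J|^{-1}\int(1+\lambda/\Gamma)|\hat g|^2$. Point evaluations have squared norm at most
$$|J|\int\frac\Gamma{\Gamma+\lambda}\le C\lambda^{-q/2}.$$
Apply (2.1) with $\lambda=C(\log D/D)^{2/q}$. With high probability, every such $g$ that vanishes at all the $t_i$ satisfies $\|g\|_2^2\le\lambda\int|\hat g|^2/\Gamma$.

Let $v\perp W_D$ in $L^2(\mathbb R)$. Choose a smooth cutoff $\chi$, supported in $J$ and equal to one on the support of $w$. Put $g(t)=\chi(t)\langle v,\psi(\cdot-t)\rangle$, which vanishes at the $t_i$. By (A.2) and the rapid decay of $\hat\chi$,
$$\int|\hat g|^2/\Gamma\le C\int|\hat v|^2|\hat\psi|^2/\Gamma\le C\|v\|_2^2.$$
Hence $|\langle f,v\rangle|=|\langle w,g\rangle|\le C\sqrt\lambda\,\|w\|_2\|v\|_2$. Take $q$ close to $q_*$. ∎

**Part (c).** Let $f_0\in H^M(\mathbb R)$ be a compactly supported extension of $f$. The locally finite sum
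$$\sum_{k\ge0}\binom{k+2M-1}{k}f_0(\cdot+k/2)$$
is mapped to $f_0$ by $\Delta_{1/2}^{2M}$. Cutting it off smoothly, far from $\Omega'$, gives $F\in H^M(\mathbb R)$ such that $\tilde f=\Delta_{1/2}^{2M}F$ extends $f$.

By (A.1) and $R\ge1$, we have $|\hat{\tilde f}/\hat\psi|\le C|\xi|^M|\hat F|$. Thus $\tilde f=\psi*\tilde w$ with $\tilde w\in L^2$. Let $w$ be the restriction of $\tilde w$ to a small neighborhood of $\Omega'+[-S,0]$. Then $\psi*w=\tilde f$ near $\Omega'$. ∎

**Proposition 4.5.** For $n\ge1$, $\psi$ is a finite combination of the $\phi(2^n\cdot-k)$. Also, $P_n$ commutes with translations by $2^{-n}\mathbb Z$. Therefore
$$P_n\psi(\cdot-t)=\sum_{|k-2^nt|<S}\big\langle\phi(\cdot-2^nt),\phi(\cdot-k)\big\rangle\,\psi(\cdot-k2^{-n}).\tag{A.12}$$
So $P_n(\psi*w)$ is a combination of $O(2^n)$ equispaced translates of $\psi$.

For smooth $w$, its error on $\mathbb R$ is $O(2^{-nM})$. For the $w$ of part (c), it agrees with $P_n\tilde f$ on $\Omega'$ once $n$ is large, which gives the same error there. ∎

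### A.8 Proof of Theorem 4.4(a)

**Outline.** (i) Sparse polynomials cannot be small under $\nu_{n,q}$. (ii) We restrict to typical frequencies. (iii) Large correlations form bounded clusters, which gives a lower Riesz bound. (iv) We compare two independent samples.

Put $q=q_*$ and
$$\vartheta=T(q)-qT'(q)=q(M-T'(q)).$$
We have $\vartheta<T(0)=1$ by strict convexity. We have $\vartheta>0$ because $T(q)-Mq$ has negative slope at $q_*$.

**(i) Sparse polynomials.** We claim that a trigonometric polynomial $P$ with at most $m$ terms satisfies
$$\int|P(\xi/2^n)|^2\nu_{n,q}(\xi)\,d\xi\ge c^m\|P\|_{L^2[0,1]}^2\qquad\text{for all }n\ge0.\tag{A.13}$$

Use induction on $m$. The case of one term is trivial. Otherwise, multiply by a character so that zero is a frequency. Write $P(x)=\tilde P(2^jx)$ with $j$ maximal. If $j\ge n$, then $2^{j-n}\xi\bmod1$ is uniform and we are done.

If $j<n$, write $\tilde P(x)=P_{\rm e}(2x)+e(x)P_{\rm o}(2x)$. Both parts have fewer terms than $P$. Write $2^{j-n}\xi\bmod1=(i+y)/2$, with $i\in\{0,1\}$ and $y\in[0,1)$. By (A.3), the law of $(i,2^{n-j-1}y)$ dominates a constant multiple of the product of a fair bit and $\nu_{n-j-1,q}$.

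Averaging $|P_{\rm e}(y)\pm e(y/2)P_{\rm o}(y)|^2$ over the sign gives $|P_{\rm e}(y)|^2+|P_{\rm o}(y)|^2$. The induction hypothesis now proves (A.13).

**(ii) Typical frequencies.** Fix $0<\gamma<\vartheta/4$. Let $n$ be least with $2^{n(\vartheta-3\gamma)}\ge D$, and write $\nu=\nu_{n,q}$. Define
$$\mathcal T=\Big\{\xi\in[0,2^n):\big|\tfrac12\log_2R_n(\lfloor\xi\rfloor)-nT'(q)\big|\le\gamma n\Big\}.$$
For fixed $\tau$ we have $\mathbb E_\nu R_n^{\tau/2}\asymp2^{n(T(q+\tau)-T(q))}$. Markov's inequality, with small $\tau$ of either sign, gives $\nu(\mathcal T^c)\le C2^{-cn}$. On $\mathcal T$,
$$\nu\le C2^{-n(\vartheta-2\gamma)},\qquad2^{-2nM}R\ge c2^{-2n(\alpha\vartheta+\gamma)}.$$

Put $g(\xi)=\sin^{4M}(\pi\xi/2)\,\nu(\xi)\mathbf 1_{\mathcal T}(\xi)$ and $G(k)=\hat g(k/2^n)$. By (A.1), $|\hat\psi|^2\ge d^2g$, where $d^2=c2^{-n((2\alpha-1)\vartheta+4\gamma)}$. Hence, for finite real sequences $b$,
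$$\Big\|\sum_kb_k\psi(\cdot-k2^{-n})\Big\|_2^2\ge d^2\sum_{k,l}b_kb_lG(k-l).\tag{A.14}$$

The numbers $G(k)$ are the Fourier coefficients of $2^ng(2^nx)$ on $[0,1)$. This function has integral at most one and is bounded by $\Xi=C2^{n(1-\vartheta+2\gamma)}$. So $|G|\le1$, $\sum_k|G(k)|^2\le\Xi$, and convolution with $G$ has norm at most $\Xi$.

**(iii) A lower Riesz bound.** Draw $2D$ shifts. The integers $\lfloor2^nt_i\rfloor$ lie in an interval $\mathcal I$ of size $O(2^n)$. By Poissonization, with high probability they lie in a set $X_0$ that contains each point of $\mathcal I$ independently with probability $\delta=CD2^{-n}$. Note that $\delta\Xi\le C2^{-\gamma n}$. Put
$$X=X_0+\{-S,\dots,S\},\qquad\mathcal A=\{k:|k|\le|\mathcal I|+2S,\ |G(k)|>n^{-2}\}.$$

Expanding the sine factor gives
$$|G(k)|\le C2^{-cn}+C\sum_{|j|\le2M}|\hat\nu(k/2^n+j/2)|.$$
Lemma A.1 with $K=\lceil C\log n\rceil$ therefore yields $|\mathcal A|\le2^{o(n)}$.

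*Small entries.* Let $H=G\mathbf 1_{\mathcal A^c}$. For $|j|\le2S$, consider the matrix $(H(k-l+j))_{k,l\in\mathcal I}$. Its entries have modulus at most $n^{-2}$, its rows and columns have norm at most $\sqrt\Xi$, and its operator norm is at most $\Xi+|\mathcal A|\le2\Xi$. By (2.3), its restriction to $X_0$ has expected norm $O(1/n)$.

The matrix $H_X=(H(k-l))_{k,l\in X}$ is a submatrix of a block matrix made of $(2S+1)^2$ such restrictions. Thus $\|H_X\|\to0$ in probability.

*Large entries.* Join $k,l\in X$ when $k-l\in\mathcal A$. A component with more than $(2S+1)m$ vertices yields $m+1$ points of $X_0$ connected by differences in $(\mathcal A\cup\{0\})+\{-2S,\dots,2S\}$. By counting spanning trees, the expected number of such sets is at most $2^{n+o(n)}\delta^{m+1}$.

Since $\delta\le C2^{-n(1-\vartheta)}$, this tends to zero for a large fixed $m$. So, with high probability, all components have bounded size.

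*One component.* Let $b$ be supported on one component, and put
$$P(x)=(1-e(2^{n-1}x))^{2M}\sum_kb_ke(kx).$$
This polynomial has boundedly many terms. It also satisfies $\|P\|_2\ge c\|b\|_2$. Indeed, on each residue class modulo $2^{n-1}$, the first factor acts as one fixed injective map on sequences of bounded length.

Apply (A.13) to $P$. Removing $\mathcal T^c$ costs only $o(1)\|b\|_2^2$, and $|1-e(\xi/2)|=2|\sin(\pi\xi/2)|$. We get $\sum_{k,l}b_kb_lG(k-l)\ge c\|b\|_2^2$.

Between different components, $G$ and $H$ agree. These entries form a matrix of norm at most $2\|H_X\|$. By (A.14), with high probability,
$$\Big\|\sum_{k\in X}b_k\psi(\cdot-k2^{-n})\Big\|_2\ge cd\,\|b\|_2\qquad\text{for all }b\in\mathbb R^X.\tag{A.15}$$

**(iv) Two samples.** Split the $2D$ shifts into two independent samples of size $D$. Let $F$ and $F'$ be the corresponding best approximations to $f$ in $L^2(\mathbb R)$. By (A.12), $P_nF$ and $P_nF'$ are combinations of the $\psi(\cdot-k2^{-n})$, with coefficient sequences $b$ and $b'$. Each sequence is supported within distance $S$ of the integers $\lfloor2^nt_i\rfloor$ of its own sample.

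Given the first sample, each $k$ lies in the support of $b'$ with probability at most $C\delta=o(1)$. By Markov's inequality, $\|b-b'\|_2^2\ge\frac12\|b\|_2^2$ with high probability.

Suppose both errors are at most $\varepsilon\le\|f\|_2/4$. For large $n$,
$$\|f\|_2/2\le\|P_nF\|_2\le\|b\|_1\le\sqrt{(2S+1)D}\,\|b\|_2.$$
Outside an event of probability $o(1)$, (A.15) now gives
$$2\varepsilon\ge\|P_n(F-F')\|_2\ge cd\,D^{-1/2}\|f\|_2.$$
The two errors are independent and identically distributed. Hence, for a small constant $c'>0$,
$$\Pr\big[E_D^{\mathbb R}(f)\le c'dD^{-1/2}\|f\|_2\big]^2\to0.$$

Finally, $dD^{-1/2}\ge cD^{-\alpha-O(\gamma)}$, where the implied constant depends only on $M$. Choosing $\gamma$ small in terms of $\epsilon$ proves the claim. ∎
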